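# THE BEST CONDITIONING AND THE LARGEST NUMBER OF REGULAR SOLUTIONS OF ADDITIVE INVERSE EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the symmetric additive inverse eigenvalue problem with multiple eigenvalues, as formulated by Friedland, Nocedal and Overton. Their local theory applies at regular solutions, where a certain matrix $K$ is nonsingular. If the largest multiplicity is $t\ge2$, then always $\|K^{-1}\|>t/2$. For every pattern of multiplicities we construct problems with $\|K^{-1}\|=(1+o(1))t/2$ as $t\to\infty$. Thus the conditioning that $t(t+1)/2$ equiangular lines would provide is approached in all dimensions, although such lines rarely exist. We also find the largest possible number of regular solutions, for all multiplicities and target values. It is attained by an explicit Toeplitz matrix.

## §1. INTRODUCTION

Consider the family
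$$A(c)=A_0+\operatorname{diag}(c),\qquad c\in\mathbf R^n,$$
with $A_0$ real and symmetric. Fix positive integers $t_1,\dots,t_m$ such that
$$n=\sum_{i=1}^m n_i,\qquad n_i=t_i(t_i+1)/2,$$
and put $t=\max t_i$.

**PROBLEM 1.** *For given $\mu_1<\dots<\mu_m$, choose $c$ so that the $t_1+\dots+t_m$ smallest eigenvalues of $A(c)$ are the numbers $\mu_i$, each repeated $t_i$ times.*

This way of matching parameters to eigenvalues is due to Friedland, Nocedal and Overton (1985), cited below as FNO. The case $t_2=\dots=t_m=1$ is the additive form of their Problem 2. The case $m=1$, $\mu_1=0$ is the communality problem of factor analysis.

At a solution $c^*$, let the columns of $Q_i$ be an orthonormal basis of the eigenspace of $\mu_i$, and define
$$Kd=\big(Q_i^T\operatorname{diag}(d)\,Q_i\big)_{i=1}^m,\qquad d\in\mathbf R^n .$$
We call $c^*$ *regular* if each $\mu_i$ has multiplicity exactly $t_i$ and $K$ is nonsingular. FNO prove that a regular solution is locally unique, and that their modified Newton method converges to it locally and quadratically. We ask how far from singular $K$ can be, and how many regular solutions there can be.

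Put $\kappa=\|K^{-1}\|$. For $t\ge2$ we show that, whatever the multiplicities and target values,
$$\frac t2<\inf\kappa\le\frac t2+O\big(t^{7/8}\sqrt{\log t}\,\big).\tag{1.1}$$
The infimum is over all $A_0$ and all regular solutions. We also show that the largest number of regular solutions, over all $A_0$, is exactly
$$N=n!\prod_{i=1}^m\rho(t_i),\qquad \rho(r)=\prod_{a=1}^{r}\frac{(a-1)!}{(2a-1)!}.\tag{1.2}$$
In both results the main work is the construction of examples.

In §1.1 we review earlier work. The two halves of (1.1) are proved in §2.1 and §2.2, where we also explain the slow convergence that FNO observed for the iteration of Holzinger and Harman (1941). In §3.1 we bound the number of regular solutions, and in §3.2 and §3.3 we attain the bound. Small examples are given in §4.

### §1.1 Earlier Work.

Later analyses of the multiple eigenvalue case, such as Sun and Sun (2003) and Shen, Li and Jin (2016), also derive convergence from a nonsingularity hypothesis. The work closest to (1.1) comes instead from frame theory.

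For $m=1$, our lower bound is a real analogue of the bound of Scott (2006) for informationally complete measurements, and we do not regard it as new; see also Casazza, Pinkham and Tuomanen (2016). Equality requires $t(t+1)/2$ equiangular lines in $\mathbf R^t$. For $t>3$ these can exist only if $t+2$ is an odd square (Lemmens and Seidel (1973)), and the known cases are $t=2,3,7,23$. The equiangular sets of de Caen (2000) have about $2t^2/9$ lines, too few for our purpose. Klappenecker, Rötteler, Shparlinski and Winterhof (2005) give approximate complex configurations, for which they control individual inner products. We know of no earlier construction that approaches the optimal $\kappa$ in every real dimension.

When all $t_i=1$, (1.2) is the number $n!$ of Friedland (1977). Wilson and Worcester (1939) found a communality problem with $n=6$ and two solutions. Bekker and ten Berge (1997) proved generic uniqueness for solvable communality problems that are overdetermined. See Drton, Sturmfels and Sullivant (2007) and Sturma et al. (2025) for later work.

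Labelling real solutions by tableaux in a degenerate limit is an idea from real Schubert calculus (Sottile (1999), Eremenko and Gabrielov (2002)). Here a single matrix must serve all the $\mu_i$, and every unspecified eigenvalue must lie above $\mu_m$.

### §1.2 Notation and Definitions.

Vectors carry the Euclidean norm, and symmetric matrices, or tuples of them, carry the Frobenius norm. Thus our $K$ is that of FNO with the off-diagonal equations weighted by $\sqrt2$. Its adjoint is $K^*$. We write $e_k$ for a unit coordinate vector and $\mathbf 1$ for a vector of ones.

Let $r(c)$ be the norm of the error in the prescribed eigenvalues, which is the residual in the stopping test of FNO's Modified Method I. First-order perturbation theory gives $r(c)=\|K(c-c^*)\|+O(\|c-c^*\|^2)$. Hence
$$\kappa=\limsup_{c\to c^*}\|c-c^*\|/r(c).$$

## §2. CONDITIONING

### §2.1 A Lower Bound.

**THEOREM 2.1.** *If $t\ge2$, every regular solution satisfies*
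$$\kappa^2\ge\frac{(t-1)(t+2)^2}{4t}\cdot\frac n{n-1}>\frac{t^2}4 .\tag{2.1}$$
*For $m=1$ this reads $\kappa^2\ge(t+1)(t+2)/4$, and equality forces the rows of $Q_1$ to span $n$ equiangular lines.*

PROOF: Choose $i$ with $t_i=t$, and let $v_k^T$ be the rows of $Q_i$. Then $\sum v_kv_k^T=I$ and $\sum\|v_k\|^2=t$.

For traceless symmetric $X$ put $\Psi X=(v_k^TXv_k)_{k=1}^n$. This map is a restriction of $K^*$, so $\|X\|\le\kappa\|\Psi X\|$. Its range is orthogonal to $\mathbf 1$ and has dimension $(t-1)(t+2)/2$.

Let $\ell_k$ be the $k$th diagonal entry of the orthogonal projector onto this range, and let $V_k$ be the traceless part of $v_kv_k^T$. Then
$$\ell_k\le1-\frac1n,\qquad \ell_k=\langle V_k,(\Psi^*\Psi)^{-1}V_k\rangle\le\kappa^2\Big(1-\frac1t\Big)\|v_k\|^4.\tag{2.2}$$
Taking the geometric mean and summing over $k$ gives
$$\frac{(t-1)(t+2)}2\le\kappa\,t\sqrt{(1-1/t)(1-1/n)},$$
which is (2.1).

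If $m=1$, the range is all of $\mathbf 1^\perp$. Equality in (2.1) then forces equality throughout (2.2). So the $\|v_k\|$ are equal and, since the $V_k$ span the traceless matrices, $\Psi^*\Psi=\kappa^{-2}I$. The Gram matrix of the $V_k$ is therefore $\kappa^{-2}(I-\mathbf 1\mathbf 1^T/n)$, and $(v_k^Tv_l)^2$ is the same for all $k\ne l$. ∎

### §2.2 Nearly Optimal Problems.

We need exactly $t(t+1)/2$ vectors $u$ such that the numbers $u^TXu$ determine $X$ stably. We first treat matrices with zero diagonal whose order $M$ is a power of 4.

In these dimensions $\mathbf R^M$ has $M/2+1$ *mutually unbiased* orthonormal bases, meaning that $(v^Tv')^2=1/M$ for vectors from different bases (Calderbank, Cameron, Kantor and Seidel (1997)). They contain $M/2$ vectors too many. We remove these and tilt the remaining vectors towards the removed ones, so that the lost information is recovered.

**LEMMA 2.1.** *Let $M\ge4$ be a power of 4, and let $\delta=\big(4\ln M/(\sqrt M-1)\big)^{1/2}$. There are $M(M-1)/2$ vectors $w\in\mathbf R^M$, with $\|w\|^2\le2$, such that*
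$$\sum_w ww^T\preceq\frac M2(1+\sqrt2\,\delta)^2I,\qquad \Big(\sum_w(w^TXw)^2\Big)^{1/2}\ge(1-2\delta)\|X\|$$
*for every symmetric $X$ with zero diagonal.*

PROOF: Take one of the unbiased bases to be the standard basis, and call the others $\mathcal B_1,\dots,\mathcal B_{M/2}$. The traceless matrices that are diagonal in a given basis form a space of dimension $M-1$. By unbiasedness these $M/2+1$ spaces are mutually orthogonal, and their dimensions add up to $M(M+1)/2-1$. Hence, if $X$ has zero diagonal,
$$\sum_{v\in\mathcal B_a}v^TXv=0,\qquad\sum_a\sum_{v\in\mathcal B_a}(v^TXv)^2=\|X\|^2.\tag{2.3}$$

We use the following bound (Tropp (2012), Theorem 1.1). Suppose independent positive semidefinite matrices of order $M$ are each $\preceq I$, and their sum has mean $\nu I$. Then for $h\ge\nu$, the sum has an eigenvalue $\ge h$ with probability at most $M(e\nu/h)^h$.

Choose $z_a\in\mathcal B_a$ uniformly and independently. The sum $\sum z_az_a^T$ has mean $I/2$, so some choice satisfies
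$$\sum_a z_az_a^T\preceq(4\ln M)I.\tag{2.4}$$
Fix this choice, put $\epsilon^2=1/(\sqrt M-1)$, and take the vectors
$$w=v+\epsilon z_a,\qquad v\in\mathcal B_a\setminus\{z_a\},\quad 1\le a\le M/2.$$
They have squared length $1+\epsilon^2\le2$. With $y_v=v^TXv$,
$$w^TXw=(y_v+\epsilon^2y_{z_a})+2\epsilon\,v^TXz_a.\tag{2.5}$$
Since $(M-1)\epsilon^4-2\epsilon^2=1$, the first identity in (2.3) gives
$$\sum_{v\in\mathcal B_a\setminus\{z_a\}}(y_v+\epsilon^2y_{z_a})^2=\sum_{v\in\mathcal B_a}y_v^2 .$$
So the bracketed terms in (2.5) form a vector of norm exactly $\|X\|$. By (2.4), the squares of the other terms add up to at most $4\epsilon^2\sum_a\|Xz_a\|^2\le4\delta^2\|X\|^2$. This proves the second inequality.

For a unit vector $x$, the triangle inequality and (2.4) give $(\sum_w(w^Tx)^2)^{1/2}\le\sqrt{M/2}+\delta\sqrt M$. This proves the first. ∎

To reach an arbitrary dimension, we place copies of this system on sets of coordinates that cover almost every pair once. Block designs are used to assemble frames, in a different way, by Fickus, Mixon and Tremain (2012).

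**LEMMA 2.2.** *There is a constant $C$ with the following property. For every $t\ge1$ there are $t(t+1)/2$ vectors $u\in\mathbf R^t$ and numbers $\alpha,\beta>0$ such that*
$$\sum_u uu^T\preceq\beta I,\qquad\sum_u(u^TXu)^2\ge\alpha^2\|X\|^2\quad\text{for all symmetric }X,$$
*and $\beta/\alpha\le t/2+Ct^{7/8}\sqrt{\ln 2t}$.*

PROOF: For bounded $t$, take the vectors $e_i$ and $e_i+e_j$ $(i<j)$ and adjust $C$. So let $t$ be large.

Let $M$ be the largest power of 4 not exceeding $\sqrt t/2$. For large $x$ the interval $[x-x^{3/4},x]$ contains a prime (Ingham (1937)). Taking $x=t/M$, we get a prime $p\ge M$ with
$$p=O(\sqrt t),\qquad 0\le b:=t-Mp=O(t^{7/8}).$$
In Lemma 2.1 we then have $\delta=O(t^{-1/8}\sqrt{\ln t})$.

Label $Mp$ of the coordinates by the points $(a,y)$ of the grid $\{0,\dots,M-1\}\times\mathbf Z_p$. Points with the same $a$ form a *column*. The other $b$ coordinates form the *border*. A *block* is the graph of one of the $p^2$ functions $y=ra+s$. Each grid point lies in $p$ blocks, and two points in different columns lie in exactly one. Take the following vectors:

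1. for each block, the vectors of Lemma 2.1, supported on that block;
2. $e_i+e_j$, for each pair within a column or within the border;
3. $\frac14e_i+4e_j$, for $i$ in the border and $j$ in the grid;
4. $t^{1/3}e_i$, for every $i$.

The first three types have as many members as there are pairs of coordinates, so the total is $t(t+1)/2$.

Apply Lemma 2.1 to type 1, and $(f+g)(f+g)^T\preceq2ff^T+2gg^T$ to types 2 and 3. This bounds $\sum uu^T$ by a diagonal matrix whose entries are
$$\tfrac t2(1+\sqrt2\,\delta)^2+2p+32b+t^{2/3}\ \text{ on the grid},\qquad \tfrac t8+2b+t^{2/3}\ \text{ on the border}.$$
So we may take $\beta=\frac t2(1+O(t^{-1/8}\sqrt{\ln t}))\le t$.

Now write $X=X_0+D$, where $D$ is the diagonal part. Let $y(X)$ be the vector of all the numbers $u^TXu$, and let $y'(X)$ be its part of types 1–3. A vector of type 2 or 3 gives $u^TX_0u=2X_{ij}$. Summing over these pairs and over the blocks, we obtain
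$$\|y'(X_0)\|\ge(1-2\delta)\|X_0\|.$$
Vectors of types 1–3 have $\|u\|^2\le17$, so
$$\|y'(D)\|^2\le17\sum_u\|Du\|^2\le17t\|D\|^2 .$$
Type 4 gives $\|D\|\le t^{-2/3}\|y(X)\|$. Therefore
$$(1-2\delta)\|X\|\le\|y'(X)\|+(\sqrt{17t}+1)\|D\|\le(1+O(t^{-1/6}))\|y(X)\|.$$
So we may take $\alpha=1-O(t^{-1/8}\sqrt{\ln t})$. ∎

**THEOREM 2.2.** *For all $t_1,\dots,t_m$ and $\mu_1<\dots<\mu_m$, there is an $A_0$ for which Problem 1 has a regular solution with*
$$\kappa\le t/2+Ct^{7/8}\sqrt{\ln 2t}.$$

PROOF: For each $i$, take the vectors $u$ of Lemma 2.2 in dimension $t_i$. They span $\mathbf R^{t_i}$, so $F=\sum uu^T$ is positive definite. Let $U_i$ be the $n_i\times t_i$ matrix with rows $v^T=u^TF^{-1/2}$. Its columns are orthonormal, and
$$\sum_v(v^TXv)^2\ge\alpha^2\|F^{-1/2}XF^{-1/2}\|^2\ge(\alpha/\beta)^2\|X\|^2.\tag{2.6}$$
Let $A_0$ be block diagonal, with blocks $\mu_iU_iU_i^T+(\mu_m+1)(I-U_iU_i^T)$. Then $c^*=0$ is a solution with the exact multiplicities, and $K$ is block diagonal. By (2.6), each block of $K^*$ has an inverse of norm at most the corresponding $\beta/\alpha$. ∎

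For the communality problem, the Holzinger–Harman iteration replaces the $t$ eigenvalues nearest zero by zero and keeps the resulting diagonal. FNO report that it is very slow in their experience. We can now show that its worst-case local rate is poor at every regular solution.

**COROLLARY 2.1.** *Let $m=1$, $\mu_1=0$ and $t\ge2$. At a regular solution, the derivative of the Holzinger–Harman map has spectral radius*
$$1-\kappa^{-2}\ge1-\frac4{(t+1)(t+2)}>1-\frac2n .$$
*The infimum of this radius over all such problems is $1-(2+o(1))/n$ as $t\to\infty$.*

PROOF: Near $c^*$, let $\Pi(c)$ be the spectral projector for the $t$ smallest eigenvalues. The map subtracts from $c$ the diagonal of $\Pi(c)A(c)\Pi(c)$. Since $A(c^*)\Pi(c^*)=0$, its derivative at $c^*$ is $I-K^*K$. As $\|K\|\le1$, the spectral radius is $1-\kappa^{-2}$. Now apply Theorems 2.1 and 2.2. ∎

## §3. THE NUMBER OF SOLUTIONS

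We shall use the elementary identity
$$\rho(r)=\prod_{a=1}^r\frac1{a!}\prod_{1\le b<a\le r}\frac{a-b}{a+b}.\tag{3.1}$$

### §3.1 An Upper Bound.

Let $LG$ be the manifold of Lagrangian subspaces of $\mathbf C^{2n}$. It contains the graphs of all symmetric matrices as an open set. Let $\sigma_a$ be the Chern classes of the dual tautological bundle, and put
$$\sigma_{a,b}=\sigma_a\sigma_b+2\sum_{k=1}^b(-1)^k\sigma_{a+k}\sigma_{b-k}\qquad(a>b\ge0).$$
For fixed $\Lambda\in LG$, the variety $\Omega_r(\Lambda)=\{L:\dim(L\cap\Lambda)\ge r\}$ has codimension $r(r+1)/2$. Its class is the Pfaffian of the $\sigma_{a,b}$, with indices $r,r-1,\dots,1$, followed by $0$ if $r$ is odd (Pragacz (1991), §6).

**THEOREM 3.1.** *Problem 1 has at most $N$ regular solutions.*

PROOF: The map sending $c$ to the graph of $\operatorname{diag}(c)$ extends to a morphism $\Phi:(\mathbf P^1)^n\to LG$. Let $\Lambda_i$ be the graph of $\mu_iI-A_0$, so that $\Phi(c)\cap\Lambda_i\cong\ker(A(c)-\mu_iI)$.

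At a regular solution, $\Omega_{t_i}(\Lambda_i)$ is smooth, with tangent space $\{E:Q_i^TEQ_i=0\}$. Nonsingularity of $K$ says that $(\Phi,\dots,\Phi)$ meets $\prod_i\Omega_{t_i}(\Lambda_i)$ transversally there. Such intersection points persist when the $\Lambda_i$ are moved slightly and independently. By Kleiman (1974), after a generic move the intersection is finite and transversal. So the number of regular solutions is at most
$$\int_{(\mathbf P^1)^n}\prod_i\Phi^*[\Omega_{t_i}].\tag{3.2}$$

Let $x_k$ be the point class of the $k$th factor, so that $x_k^2=0$, and put $h=\sum x_k$. The pulled-back bundle has total Chern class $\prod(1+x_k)$, so $\Phi^*\sigma_a=h^a/a!$. For $b\ge1$ we have $\sum_{k=1}^b(-1)^k\binom{a+b}{b-k}=-\binom{a+b-1}{b-1}$. It follows that, for all $a>b\ge0$,
$$\Phi^*\sigma_{a,b}=\frac{h^{a+b}}{a!\,b!}\cdot\frac{a-b}{a+b}.$$
By Schur's identity, the Pfaffian of the quotients $(a-b)/(a+b)$ equals their product. Hence (3.1) gives $\Phi^*[\Omega_{t_i}]=\rho(t_i)h^{n_i}$. Since $\int h^n=n!$, (3.2) equals $N$. ∎

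### §3.2 Transfer Matrices.

Choose $\gamma>\mu_m-\mu_1$, and let $A_0(q)$ be the Toeplitz matrix with zero diagonal and
$$A_0(q)_{kl}=\gamma\sum_{j=1}^tq^{\,j|k-l|}\qquad(k\ne l).\tag{3.3}$$
After scaling the problem we may assume $\gamma=1$. We shall write the eigenvalue equation as a recurrence in $\mathbf R^{2t}$ whose steps decouple as $q\to0$.

Index the coordinates of $\mathbf R^{2t}$ by $-t,\dots,-1,1,\dots,t$, in this order. Put $\omega(\xi,\eta)=\sum_{j>0}(\xi_j\eta_{-j}-\xi_{-j}\eta_j)$ and $f_a=\operatorname{sgn}a$. Since $\omega(f,\xi)=\mathbf 1^T\xi$, both of the matrices
$$T(z)=I+\frac{f\mathbf 1^T}{t-z},\qquad H=\operatorname{diag}(q^a)$$
are symplectic. The leading principal minors of $T(z)$ of orders $t\pm j$ equal
$$(j-z)/(t-z),\qquad 0\le j\le t.\tag{3.4}$$

Call a set $S$ of indices *admissible* if it contains exactly one of $\pm j$ for each $j$. The equations
$$\xi_{-a}=\operatorname{sgn}(a)\sum_{b\in S}Y_{ab}\,\xi_b\qquad(a\in S),$$
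with $Y$ symmetric, define a chart on the real Lagrangian subspaces. Denote its origin by $L_S$. In this chart $H$ multiplies $Y_{ab}$ by $q^{-a-b}$.

Split $Y=Y^++Y^-$ according to the sign of $a+b$, which is never zero. With limits taken as $q\to0$, put
$$W^+(S)=\{Y^-=0\}=\{L:H^{-1}L\to L_S\},$$
$$W^-(S)=\{Y^+=0\}=\{L:HL\to L_S\}.$$
If $B$ is upper triangular, then $H^{-1}BH$ tends to a diagonal matrix. Hence upper triangular symplectic matrices preserve $W^+(S)$. Likewise, lower triangular ones preserve $W^-(S)$.

*Move* $0$ replaces $-1\in S$ by $1$. For $1\le j<t$, *move* $j$ replaces $j,-j-1\in S$ by $j+1,-j$. A move is allowed only when the elements to be replaced belong to $S$.

A solution of an equation between Lagrangian subspaces is *nondegenerate* if, in a chart, the Jacobian of the difference of the two sides is square and invertible. This property survives a smooth invertible change of the unknowns. It also survives multiplication of both sides by a symplectic matrix that depends smoothly on the unknowns.

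**LEMMA 3.1.** *Consider the equation $T(z)L=L'$.*

*(i) For fixed nonintegral $z$, it has a nondegenerate solution $(L,L')\in W^+(S)\times W^-(S)$.*

*(ii) If move $j$ takes $S$ to $S'$, it has a nondegenerate solution $(z,L,L')\in\mathbf R\times W^+(S)\times W^-(S')$ with $z=j$.*

PROOF: A symplectic matrix with nonzero leading minors is uniquely a product of a lower triangular and a unit upper triangular matrix. Both factors are symplectic. Indeed, the matrix $J$ of $\omega$ is antidiagonal, so the automorphism $B\mapsto J^{-1}B^{-T}J$ preserves both triangular groups, and by uniqueness it fixes both factors.

(i) By (3.4), $T(z)=B_-B_+$ in this way. In the unknowns $\tilde L=B_+L$ and $\tilde L'=B_-^{-1}L'$, the equation is $\tilde L=\tilde L'$. The manifolds $W^\pm(S)$ are complementary coordinate subspaces, so $\tilde L=\tilde L'=L_S$ is a nondegenerate solution.

(ii) Let $E_{ab}$ denote the matrix units. For $j\ge1$, let $\pi$ exchange $j$ with $j+1$ and $-j-1$ with $-j$, and put $R=E_{j,j+1}-E_{-j-1,-j}$. For $j=0$, let $\pi$ exchange $-1$ with $1$, and put $R=E_{-1,1}$. In both cases $I+\zeta R$ is symplectic. Let $P$ be a symplectic signed permutation matrix inducing $\pi$.

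The leading minors of $T(z)P^{-1}$ of orders other than $t\pm j$ agree, up to sign, with those of $T(z)$. For $r=t\pm j$, the leading minor uses the first $r$ rows of $T(z)$ and its columns in positions $1,\dots,r-1,r+1$, so it equals $\pm1/(t-z)$. Thus for $z$ near $j$ there is a smooth factorization $T(z)P^{-1}=B_-U$, with $U$ unit upper triangular.

Let $\zeta$ be the entry of $U$ indexed by $(j,j+1)$, or by $(-1,1)$ if $j=0$. Up to sign, it is the quotient of the leading minors of order $t+j$ of $T(z)$ and $T(z)P^{-1}$. Hence $\zeta=\pm(z-j)$. For $j\ge1$, the relation $\omega(Ue_{j+1},Ue_{-j})=0$ gives $U_{-j-1,-j}=-\zeta$.

It follows that $(I-\zeta R)U$ vanishes at each position whose order $\pi$ reverses. So $B_+=P^{-1}(I-\zeta R)UP$ is upper triangular, and
$$T(z)=B_-(I+\zeta R)PB_+ .$$
As in (i), the equation becomes $(I+\zeta R)P\tilde L=\tilde L'$. It is solved by $(\zeta,\tilde L,\tilde L')=(0,L_S,L_{S'})$.

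The matrix $P$ carries the chart of $S$ to that of $S'$ by $Y'_{\pi a,\pi b}=\pm Y_{ab}$. The sign of $a+b$ is preserved except for one unordered pair, where it changes from negative to positive. That pair is $\{j,-j-1\}$, or $\{-1,-1\}$ if $j=0$. The subspace $(I+\zeta R)L_{S'}$ has coordinate $\pm\zeta$ at the image of this pair, and zero elsewhere. So, to first order, $\zeta$ and $\tilde L$ supply exactly the coordinates $Y'^+$, while $\tilde L'$ supplies $Y'^-$. ∎

### §3.3 Attaining the Bound.

Put $S_0=\{-t,\dots,-1\}$ and $S^{(i)}=\{1,\dots,t_i\}\cup\{-j:t_i<j\le t\}$. A *schedule* is a sequence $(i_k,j_k)_{k=1}^n$ such that, for each $i$, the moves $j_k$ with $i_k=i$ lead from $S_0$ to $S^{(i)}$.

The positive elements of an admissible set form a partition into distinct parts, and a move adds one box to its shifted diagram. So the paths from $S_0$ to $S^{(i)}$ are the standard shifted tableaux of shape $(t_i,\dots,1)$. By the formula of Thrall (1952), their number is $n_i!$ times the right-hand side of (3.1) with $r=t_i$. The $m$ paths can be interleaved in $n!/\prod n_i!$ ways. Hence there are exactly $N$ schedules.

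**THEOREM 3.2.** *Fix $t_1,\dots,t_m$, $\mu_1<\dots<\mu_m$ and $\gamma>\mu_m-\mu_1$. For all sufficiently small $q>0$, Problem 1 with the matrix (3.3) has exactly $N$ regular solutions. There is one for each schedule, and it satisfies*
$$c_k=\mu_{i_k}+\gamma j_k+O(q).\tag{3.5}$$

PROOF: Take $\gamma=1$ and fix a schedule. Let $S_{i,k}$ be the set reached by the $i$th path after the first $k$ steps of the schedule.

*Part I (a boundary value problem).* We seek $c$ and Lagrangian subspaces such that, for all $i$ and $k$,
$$T(c_k-\mu_i)L_{i,k}=L'_{i,k},\tag{3.6}$$
$$L_{i,1}=L_{S_0},\qquad L_{i,k+1}=HL'_{i,k}\ \ (k<n),\qquad L'_{i,n}\in W^-(S^{(i)}).\tag{3.7}$$
We use mixed initial and final coordinates, a device of Shilnikov (1967). Let $D_q$ multiply the entry $Y_{ab}$ by $q^{|a+b|}$. For $k<n$, introduce an unknown symmetric matrix $Y_{i,k}$, and in the chart of $S_{i,k}$ set
$$L'_{i,k}=Y_{i,k}^-+D_qY^+_{i,k},\qquad L_{i,k+1}=D_qY^-_{i,k}+Y^+_{i,k}.$$
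For $k=n$, introduce only $Y^-_{i,n}$, and set $L'_{i,n}=Y^-_{i,n}$. With $L_{i,1}=L_{S_0}$, conditions (3.7) hold whenever $q\ne0$, and (3.6) remains analytic at $q=0$.

At $q=0$, the equations with index $k$ involve only $c_k$ and the unknowns
$$L_{i,k}\in W^+(S_{i,k-1}),\qquad L'_{i,k}\in W^-(S_{i,k}).$$
This includes $k=1$, because $W^+(S_0)$ is a single point. Different values of $k$ share no unknowns.

For $i=i_k$, Lemma 3.1(ii) gives a nondegenerate solution with $c_k=\mu_{i_k}+j_k$. For $i\ne i_k$, the number $c_k-\mu_i$ is then nonintegral, and Lemma 3.1(i) applies. The Jacobian of the whole system is block triangular with invertible diagonal blocks. By the implicit function theorem there is a real nondegenerate solution for small $q$. Its component $c(q)$ satisfies (3.5).

*Part II (eigenvectors).* Fix a small $q>0$ and an index $i$. For $c$ near $c(q)$, define the subspaces by (3.6) and the first two conditions of (3.7). Let $Z_i(c)$ be the block indexed by $1,\dots,t_i$ in the coordinate matrix of $L'_{i,n}$. This block is exactly the part $Y^+$ in the chart of $S^{(i)}$, so $Z_i(c(q))=0$.

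Follow a vector $\xi^1\in L_{S_0}$ through the recurrence, writing
$$\eta^k=T(c_k-\mu_i)\xi^k=\xi^k+x_kf,\qquad\xi^{k+1}=H\eta^k .$$
For $j>0$ we have $\xi^1_j=0$, and therefore
$$\xi^k_j=\sum_{l<k}q^{j(k-l)}x_l,\qquad \xi^k_{-j}=\sum_{l\ge k}q^{j(l-k)}x_l+q^{j(n-k)}\eta^n_{-j}.$$
Substituting these into $\mathbf 1^T\xi^k=(t-c_k+\mu_i)x_k$ and $\eta_j^n=\xi^n_j+x_n$ gives
$$\big((A(c)-\mu_iI)x\big)_k=-\sum_{j=1}^tq^{j(n-k)}\eta^n_{-j},\qquad \eta^n_j=\sum_kq^{j(n-k)}x_k.$$

For $b=1,\dots,t_i$, choose the vector $\eta^n\in L'_{i,n}$ with $\eta^n_b=1$ and $\eta^n_a=0$ for the other $a\in S^{(i)}$. Let $X_i(c)$ have the resulting vectors $x$ as its columns. Let $G$ be the $n\times t_i$ matrix with $G_{kj}=q^{j(n-k)}$. Then
$$(A(c)-\mu_iI)X_i(c)=-GZ_i(c),\qquad G^TX_i(c)=I.\tag{3.8}$$
At $c=c(q)$ this yields $t_i$ independent eigenvectors for $\mu_i$.

*Part III (order and regularity).* As $q\to0$, the matrix $A(c(q))$ tends to $\operatorname{diag}(\mu_{i_k}+j_k)$. The $i$th path uses move $0$ exactly $t_i$ times, and all other moves give entries at least $\mu_1+1>\mu_m$. So for small $q$, exactly $\sum t_i$ eigenvalues lie below $(\mu_m+\mu_1+1)/2$. Part II has found all of them. Thus $c(q)$ solves Problem 1 with the exact multiplicities.

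By (3.8), $X_i^T(A(c)-\mu_iI)X_i=-Z_i$. Differentiating at $c(q)$ in a direction $d$ gives
$$X_i^T\operatorname{diag}(d)X_i=-\dot Z_i .$$
Suppose $Kd=0$, so that every $\dot Z_i=0$. Give the unknowns $Y_{i,k}$ and $Y^-_{i,n}$ of Part I the values that the recurrence assigns to them as functions of $c$. The only residuals left in (3.6) are then the $Z_i(c)$. Hence $d$, together with the derivatives of these unknowns, lies in the kernel of the Jacobian of Part I. That Jacobian is invertible, so $d=0$ and $c(q)$ is regular.

The numbers $\mu_i+j$ are all different, so different schedules give different solutions for small $q$. By Theorem 3.1 there are no other regular solutions. ∎

## §4. EXAMPLES

The following values come from the formulas above and involve no numerical experiments.

**Example 1.** Let $m=1$, $t=2$, $\mu_1=0$ and $\gamma=1$. The off-diagonal entries of (3.3) are $a_1=q+q^2$ and $a_2=q^2+q^4$. For $q>0$ the only solution is $(a_2,\,a_1^2/a_2,\,a_2)$. It tends to $(0,1,0)$ as $q\to0$, in agreement with (3.5). At $q=1$ the null space is $\mathbf 1^\perp$ and $\kappa^2=3$, so (2.1) is attained.

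**Example 2.** Let $m=1$, $t=3$, $\mu_1=0$ and $\gamma=1$. There are two schedules, and the two regular solutions tend to $(0,1,2,0,1,0)$ and $(0,1,0,2,1,0)$.

**Example 3.** Some patterns with several prescribed values are listed below.

| Multiplicities | $n$ | Largest number of regular solutions | Lower bound (2.1) for $\kappa^2$ |
|---|---|---|---|
| 2, 1 | 4 | 4 | 8/3 |
| 2, 2 | 6 | 20 | 12/5 |
| 3, 1, 1 | 8 | 112 | 100/21 |
| 3, 2 | 9 | 168 | 75/16 |
| 3, 3 | 12 | 3696 | 50/11 |

The problems of Theorems 2.2 and 3.2 are different, and we do not claim that one matrix is extremal in both senses. We also leave open the true order of the error term in (1.1), and the largest number of regular solutions for affine families that are not additive.
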